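# Exact coalescence and power-law coarsening in the small-bandwidth limit of deep fractional attention

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fractional neural attention (FNA) weights token pairs by a power of their distance, with exponent $d+\alpha$ on a $d$-dimensional manifold. We ask what a deep stack of such layers does to a finite sequence. We treat one head with identity query, key and value matrices, residual connections, normalization to $\mathbb S^d$ with $d\ge2$, and no feed-forward blocks. As the bandwidth vanishes at fixed context length $n$, the network converges, for every input, to a flow of clusters that merge on contact. At the endpoint $\alpha=0$, with a bounded curvature factor in the kernel and independent uniform tokens, this deterministic flow is exactly solvable. Its mergers form an explicit Markov chain, and the cluster positions are independent and uniform at every depth. This holds for every $n$, with or without a causal mask, and gives order $\min(n,1/t)$ clusters on average at rescaled depth $t\le1$. For $1<\alpha<2$ and tokens with bounded conditional densities, the masked flow has on average $\min(n,t^{-d/(d+\alpha)})$ clusters at small $t$, up to a logarithm. For the unmasked flow with $0<\alpha<2$ we prove a weaker power-law upper bound, which improves to the exponent $d/(d+\alpha)$ if the clusters are slightly perturbed at dyadic depths.

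---

The layers of a Transformer [1] can be read as time steps of an interacting particle system [2, 3]. In the basic version of this model, tokens gather into clusters, and the clusters then merge. The order and timing of the mergers determine which distinctions between tokens survive to a given depth. For softmax attention at low temperature, well-separated clusters persist for exponentially long times [4], and the closest pair moves first [5]. Following a random input through all of its mergers is harder, because the randomness enters only once and each stage starts from the output of a nonlinear flow.

Qu, Ly and Gong [6] introduced fractional neural attention (FNA) to obtain an attention rule with no preferred scale. They derived its generator and a formal fractional diffusion limit, both with infinitely many tokens inside one bandwidth. They also examined the attention graphs of individual layers. These analyses leave open how successive layers organize a finite context across scales. Potential theory suggests an approach. An attention weight decaying as $r^{-d}$ produces the Newtonian force in dimension $d$, so the fractional order $\alpha$ measures the departure from Newton's law.

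In this study, we use that observation to follow deep FNA through its entire sequence of mergers. We first prove that the discrete network has a small-bandwidth limit that continues through every collision. At $\alpha=0$, the limit expands volume in configuration space at a constant rate between collisions. From this we compute the exact law of the hierarchy built from uniform random tokens. Without a mask, clusters of sizes $m$ and $m'$ merge at rate $m/m'+m'/m$. With a causal mask, the hierarchy is generated by a random recursive tree. To our knowledge, no exact law for all the mergers of a self-attention flow was previously available.

We then turn to $\alpha>0$, where volume expands in proportion to the attention exchanged between clusters. This identifies the coarsening exponent of the masked flow for $1<\alpha<2$, a range that contains the value $1.2$ used in [6]. It also gives upper bounds on the number of clusters in the unmasked flow.

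## Theoretical framework of deep fractional attention

We specify the network, identify its limit, and compute how the limit changes volume. All proofs are in "Methods".

### Deep FNA as a dynamical system.

Fix $d\ge2$ and $0\le\alpha<2$, and put $p=d+\alpha$. Tokens lie on the unit sphere $\mathbb S^d\subset\mathbb R^{d+1}$, whose uniform probability measure is $\sigma$. Distances are Euclidean. We write $P_xy=y-\langle x,y\rangle x$ and $\omega=\int_0^\pi\sin^{d-1}\theta\,d\theta$.

Given an input $x_1,\dots,x_n$ and a bandwidth $\kappa>0$, set $x_i^0=x_i$ and

$$
x_i^{l+1}=\frac{x_i^l+\sum_jA_{ij}x_j^l}{\big|x_i^l+\sum_jA_{ij}x_j^l\big|},\qquad
A_{ij}=\frac{C_{ij}}{\sum_kC_{ik}},\qquad
C_{ij}=\gamma(r_{ij})\Big(1+\frac{r_{ij}}\kappa\Big)^{-p},
\tag{1}
$$

where $r_{ij}=|x_i^l-x_j^l|$. We call this network the *encoder*. The *decoder* is obtained by setting $C_{ij}=0$ for $j>i$.

For $\alpha>0$ we take $\gamma\equiv1$, so that $C_{ij}$ is the FNA score of [6]. For $\alpha=0$ we take

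$$
\gamma(r)=\frac{\sigma\{z:|z-x|>r\}}{(1-r^2/4)^{d/2}},
\tag{2}
$$

which does not depend on $x\in\mathbb S^d$. This factor extends to a positive continuous function on $[0,2]$ with $\gamma(0)=1$. It equals $1$ identically when $d=2$.

The value matrix in (1) is $+I$, as in the clustering literature [3–5]. The diffusion limit in [6] uses the opposite sign.

### Small-bandwidth limit.

A *cluster* is a maximal set of tokens at the same position. Cluster $a$ has position $y_a$ and size $m_a$. Its *leader* is its first token, $\min a$. Define

$$
V_a(y)=\sum_{b\ne a}w_{ab}f(y_a,y_b),\qquad
f(x,y)=\omega\,\gamma(|x-y|)\frac{P_xy}{|x-y|^p},
\tag{3}
$$

with weights

$$
w_{ab}=\frac{m_b}{m_a}\quad\text{(encoder)},\qquad
w_{ab}=\#\{j\in b:j<\min a\}\quad\text{(decoder)}.
$$

A *coalescing flow* is a continuous path $(y_1(t),\dots,y_n(t))$ of token positions with two properties. Tokens that meet stay together, and between mergers the clusters obey $\dot y_a=V_a(y)$.

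**Theorem 1 (Limit of the network).** *For either architecture, every $n$ and every input, there is a unique coalescing flow with $y_i(0)=x_i$. For every $T<\infty$,*

$$
\lim_{\kappa\to0}\ \sup_{t\le T}\ \max_i\Big|x_i^{\lfloor2\omega t\kappa^{-p}\rfloor}-y_i(t)\Big|=0 .
$$

We call $t$ the rescaled depth. The residual step in (1) is not assumed small; the slow motion comes from the small weights between clusters. Mergers take a number of layers polynomial in $1/\kappa$. With a Gaussian score, the weights between distinct tokens would be $e^{-c/\kappa^2}$, and a fixed input would not move on any polynomial scale.

The remaining results concern the coalescing flow. We denote its partition into clusters by $\Pi_t$ and the number of clusters by $N(t)$.

### Volume in configuration space.

For $r=|x-y|>0$, the divergence of the force on the sphere is

$$
\operatorname{div}_xf(x,y)=
\begin{cases}
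1,&\alpha=0,\\[1mm]
\omega\big(\alpha r^{-p}+\tfrac{d-\alpha}4r^{2-p}\big),&\alpha>0.
\end{cases}
\tag{4}
$$

Thus the flow expands volume between mergers, although every force is attractive. The sphere has finite volume, so this expansion limits the set of inputs that can avoid merging. At $\alpha=0$ the accounting is exact.

## An exactly solvable attention dynamics

### The law of the hierarchy.

**Theorem 2 (Exact solution).** *Let $\alpha=0$, and let $x_1,\dots,x_n$ be independent and uniform on $\mathbb S^d$. For either architecture:*

1. *$(\Pi_t)_{t\ge0}$ is a continuous-time Markov chain in which each pair of clusters $a,b$ merges at rate $K_{ab}=w_{ab}+w_{ba}$.*
2. *For every $t$, conditionally on $(\Pi_s)_{s\le t}$, the $N(t)$ cluster positions are independent and uniform on $\mathbb S^d$.*

The flow contains no noise, and the theorem involves no large-$n$ limit. The law of the hierarchy is also the same in every dimension.

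For the encoder, the chain is the Marcus–Lushnikov coalescent [7] with kernel

$$
K(m,m')=\frac m{m'}+\frac{m'}m .
\tag{5}
$$

For the decoder, it has the following description. Independently for each $i\ge2$, token $i$ waits an exponential time of rate $i-1$ and then links to a uniformly chosen earlier token. The clusters are the connected components of these links. In particular,

$$
\mathbb E N(t)=\frac{1-e^{-nt}}{1-e^{-t}}\qquad\text{(decoder)}.
\tag{6}
$$

### Depth as resolution.

Theorem 2 also determines how many clusters the encoder keeps, how evenly it fills them, and how far it moves the tokens.

**Theorem 3 (Multiresolution representation).** *Consider the encoder under the hypotheses of Theorem 2. Its expected depth of complete collapse is less than $1$. Uniformly in $n$ and $0\le t\le1$,*

$$
\mathbb EN(t)\asymp\frac1{t+1/n},\qquad
\mathbb E\sum_{a\in\Pi_t}\Big(\frac{m_a}n\Big)^2\asymp t+\frac1n,\qquad
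\int_0^t\mathbb EN(s)\,ds=\tfrac12\log(1+nt)+O(1),
$$

*with absolute constants. If $d\ge3$, then also*

$$
\mathbb E\,\frac1n\sum_{i=1}^n|y_i(t)-x_i|\le C_d\,t^{1/d}.
\tag{7}
$$

Any $N$ points on the sphere have mean distance at least $c_dN^{-1/d}$ from a uniform point, because caps of a comparable radius around them cover at most half the sphere. For $d\ge3$ and $1/n\le t\le1$, the encoder keeps about $1/t$ points and attains this order. A single run therefore quantizes the uniform distribution at the optimal rate at each of these resolutions. Comparison with (6) shows that the encoder keeps half as many clusters as the decoder, on logarithmic average over depth.

## Coarsening at positive fractional order

For $\alpha>0$ the divergence (4) is no longer constant, and we obtain inequalities in place of identities. These need neither independence nor uniformity of the tokens.

**Assumption A (bounded conditional densities).** Given $x_1,\dots,x_{i-1}$, each token $x_i$ has a density at most $B$ with respect to $\sigma$.

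### The decoder.

**Theorem 4 (Coarsening exponent).** *Let $1<\alpha<2$ and suppose Assumption A holds. For every $n$ and $0<t\le1/2$, the decoder satisfies*

$$
c\min\big\{n,\ t^{-d/(d+\alpha)}\big\}\ \le\ \mathbb EN(t)\ \le\ C\Big(\frac{\log(1/t)}t\Big)^{d/(d+\alpha)},
$$

*where $c,C>0$ depend only on $d,\alpha,B$. The upper bound holds for all $0<\alpha<2$.*

This count corresponds to a spacing of about $t^{1/(d+\alpha)}$ between clusters. Over the whole range of scales, the fractional order sets the rate at which depth is exchanged for resolution.

### The encoder.

Without a mask, each cluster influences all the others, and there are symmetric configurations that never move. The next theorem limits the time that a random input can spend near such configurations, even after many mergers.

**Theorem 5 (Upper bounds for the encoder).** *Let $0<\alpha<2$ and $n\ge2$.*

*(a) Under Assumption A, with probability at least $1-e^{-n}$, for all $t>0$,*

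$$
N(t)\le\max\Big\{1,\Big(\frac{Cn\log n}t\Big)^{d/(2d+\alpha)}\Big\},\qquad C=C(d,\alpha,B).
$$

*(b) Fix $A>0$ and take any input. At each depth $t_k=2^kn^{-p/d}$, $k\ge0$, move every cluster independently to a uniform point within distance $n^{-A}$ of its position. For all sufficiently large $n$, with probability at least $1-1/n$, this perturbed flow satisfies, for all $t>0$,*

$$
N(t)\le\max\Big\{1,\Big(\frac{C\log n}t\Big)^{d/(d+\alpha)}\Big\},\qquad C=C(d,\alpha,A).
$$

For $\alpha>1$, the exponent in (b) cannot be improved for all inputs. Tokens separated by $\delta\asymp n^{-1/d}$ have speeds $O(\delta^{1-p})$, so all $n$ of them survive to a depth of order $n^{-p/d}$.

## Discussion

In the small-bandwidth limit, depth acts as a scale parameter for power-law attention. At the Newtonian exponent, the resulting hierarchy has an explicit law. Above that exponent, the same volume identity gives power-law bounds on the number of clusters.

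Earlier analyses of this stage of the dynamics concern softmax attention. Geshkovski, Koubbi, Polyanskiy and Rigollet [4] proved metastability of separated clusters and followed successive mergers in a modified model on the circle. Bruno, Pasqualotto and Agazzi [5] described the closest-pair motion in every dimension, up to the first collision. Karagodin, Polyanskiy and Rigollet [8] related the metastable clusters of causal attention to Rényi parking. In the repulsive direction, Agazzi, Bruno, Pasqualotto and Rigollet [9] proved a heat-equation limit for a particular kernel. Theorem 2 differs from these results in giving the joint law of all merger times and partners.

The volume argument comes from gravitational allocation, studied by Nazarov, Sodin and Volberg [10], by Chatterjee, Peled, Peres and Romik [11], and on the sphere by Holden, Peres and Zhai [12]. There a test particle falls toward fixed sources, and constant divergence gives basins of equal volume and exponential travel times. We apply the argument to the configuration space of all the moving sources. The additional step is that the law at a collision is again uniform, so the argument can be repeated. Giraud [13] obtained a related connection between one-dimensional sticky gravitational particles with inertia and the additive coalescent. For gradient flows, the method of Kohn and Otto [14] limits how fast coarsening can proceed. Theorem 5(a) goes in the other direction, and needs a random input because stationary configurations exist.

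Several questions remain open. We send $\kappa\to0$ at fixed $n$. The constants in Theorems 3–5 do not depend on $n$, but we do not prove a joint limit in $n$ and $\kappa$. The solvable order $\alpha=0$ lies outside the range used in the experiments of [6], and learned projections and feed-forward blocks are not covered. We expect that the logarithm in Theorem 4 can be removed, and that the unperturbed encoder also has exponent $d/(d+\alpha)$ for $1<\alpha<2$. Neither statement is proved here.

## Methods

Constants $c,C>0$ may change from line to line. They depend only on $d,\alpha,B,A$, except in the proof of Theorem 1, where they may also depend on $n$.

### Force and backward flow

**Lemma 1.** *Equation (4) holds. If $\alpha=0$, then $|f(x,y)|\le C|x-y|^{1-d}$, and for $\psi\in C^1(\mathbb S^d)$,*

$$
\int f(x,y)\cdot\nabla\psi(x)\,d\sigma(x)=\psi(y)-\int\psi\,d\sigma .
\tag{8}
$$

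*Proof.* Let $\alpha>0$ and $u=\langle x,y\rangle=1-r^2/2$. Then $f=\omega(2-2u)^{-p/2}\nabla u$, with $|\nabla u|^2=1-u^2$ and $\Delta u=-d\,u$. Hence

$$
\operatorname{div}f=\omega r^{-p}\big[\tfrac p2(1+u)-d\,u\big],
$$

which is (4).

Let $\alpha=0$, and use the polar angle $\theta$ from $y$. Its density under $\sigma$ is $\omega^{-1}\sin^{d-1}\theta$. Put $T(\theta)=\omega^{-1}\int_\theta^\pi\sin^{d-1}s\,ds$. Since $r(1-r^2/4)^{1/2}=\sin\theta$, equations (2) and (3) give

$$
f=-\omega\,T(\theta)\sin^{1-d}\theta\ \partial_\theta .
$$

This field is smooth at the antipode and satisfies the stated bound. Its divergence is $-\omega T'\sin^{1-d}\theta=1$. If $\bar\psi(\theta)$ is the average of $\psi$ at angle $\theta$, the left side of (8) equals $-\int_0^\pi T\bar\psi'\,d\theta$. Integration by parts gives the right side. ∎

For a fixed partition into $N\ge2$ clusters, let $\Omega\subset(\mathbb S^d)^N$ be the set of configurations of distinct positions. Let $Y_t$ be the flow of $V$ on $\Omega$, and let $\tau$ be the first collision time.

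**Lemma 2.** *The backward flow exists in $\Omega$ for all time. Consequently, $Y_t$ is a diffeomorphism from $\{\tau>t\}$ onto $\Omega$, with Jacobian $\exp\int_0^t\operatorname{div}V(Y_s)\,ds$.*

*Proof.* Write $f(x,y)=\nabla_xG(|x-y|)$ with $G\ge0$. Since $p\ge2$, we have $G(r)\to\infty$ as $r\to0$. For the encoder, $V_a=m_a^{-2}\nabla_aE$, where $E=\sum_{a<b}m_am_bG(|y_a-y_b|)$. This energy does not increase along the backward flow, so distances stay bounded below.

For the decoder, order the clusters by their leaders and use induction. On a compact interval of backward time, the clusters preceding $a$ are separated and have bounded speeds. If $a$ is at a small distance $r$ from one of them, that distance increases at rate at least $cr^{1-p}-C>0$. Thus $a$ does not collide either. The Jacobian is given by Liouville's formula. ∎

We also use a packing bound. Any $N\ge2$ distinct points of $\mathbb S^d$ satisfy

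$$
\sum_{a<b}|y_a-y_b|^{-p}\ge cN^{1+p/d}.
\tag{9}
$$

Indeed, let $\delta_a$ be the distance from $y_a$ to its nearest neighbor. The caps of radii $\delta_a/2$ are disjoint, so $\sum_a\delta_a^d\le C$. Jensen's inequality gives $\sum_a\delta_a^{-p}\ge cN^{1+p/d}$.

### Convergence of the network

*Proof of Theorem 1.* A coalescing flow is determined by its differential equation before its first collision, and by continuity at that collision. Induction on the number of clusters gives uniqueness. It remains to show that the rescaled trajectories of (1) have subsequential limits, and that every limit is a coalescing flow.

**Step 1: an isolated group.** Suppose that a set $S$ of tokens lies within distance $1/2$ of $e\in\mathbb S^d$, and at distance at least $s$ from all other tokens. Use the chart $\pi(x)=x/\langle x,e\rangle$, which does not decrease distances on this cap.

Every row sum of $(C_{ij})$ lies in $[1,C]$. So a token of $S$ gives total attention at most $C(\kappa/s)^p$ to tokens outside $S$. For small $\kappa/s$, it follows that

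$$
\pi(x_i^{l+1})=\sum_{j\in S}Q_{ij}\,\pi(x_j^l)+O\big((\kappa/s)^p\big),\qquad i\in S,
\tag{10}
$$

where $Q$ is the stochastic matrix with $Q_{ij}\propto(\mathbf 1_{i=j}+A_{ij})\langle x_j^l,e\rangle$.

Let $\Delta_l$ be the diameter of $S$ in the chart. In both architectures, every member of $S$ attends to its first token, and $Q_{i,\min S}\ge c(1+\Delta_l/\kappa)^{-p}$. Therefore

$$
\Delta_{l+1}\le\Delta_l-c\Delta_l(1+\Delta_l/\kappa)^{-p}+C(\kappa/s)^p .
\tag{11}
$$

**Step 2: equicontinuity.** Fix $0<\eta<1$ and a starting layer. There are only $\binom n2$ pair distances, so there is an $s\in[c\eta,\eta]$ for which none lies in $(s/20,s]$. The tokens split into groups of diameter at most $s/20$, at mutual distance greater than $s$. Center each group's chart at the starting position $e$ of one of its tokens.

While no token has moved by $s/4$, the groups remain $s/2$ apart. By (10), the radius $\max_{j\in S}|\pi(x_j^l)-e|$ then grows by at most $C(\kappa/s)^p$ per layer. It starts below $s/10$, so it stays below $s/8$ for $c(s/\kappa)^p$ layers. During these layers each displacement is at most $s/8+s/20<s/4$.

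Thus, for small $\kappa$, no token moves by $\eta$ within rescaled depth $c\eta^p$. The Arzelà–Ascoli theorem gives subsequences that converge locally uniformly to a continuous path $y$.

**Step 3: tokens that meet stay together.** Fix such a subsequence, a depth $t_0$, and a cluster $S$ of $y(t_0)$. Let $2s\le1$ be a positive lower bound on its distance to the other clusters. Given a small $\Delta_*>0$, there is $t_1>t_0$ such that Step 1 applies on $[t_0,t_1]$, with $\Delta_l\le\Delta_*$, for all small $\kappa$.

The function $\Delta\mapsto\Delta(1+\Delta/\kappa)^{-p}$ first increases and then decreases. Since $p>1$, its values at $C_1\kappa^p$ and at $\Delta_*$ are asymptotic to $C_1\kappa^p$ and $\Delta_*^{1-p}\kappa^p$. Choose $C_1$ large and $\Delta_*$ small in terms of $s$. Then (11) gives

$$
\Delta_{l+1}\le\Delta_l-\kappa^p\qquad\text{whenever } C_1\kappa^p\le\Delta_l\le\Delta_*.
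$$

Below this range, $\Delta_l$ can grow by only $O(\kappa^p)$ in one layer.

At depth $t_0$ the diameter is $o(1)$. It is therefore $O(\kappa^p)$ from depth $t_0+o(1)$ until $t_1$. The set of depths at which two limiting tokens coincide is closed, and contains a right neighborhood of each of its points. Hence coincidence is permanent.

**Step 4: the velocity.** On the interval from Step 3, each $i\in S$ has $v_i=\sum_jA_{ij}(x_j^l-x_i^l)=O(\kappa^p)$. Expanding the normalization gives

$$
x_i^{l+1}-x_i^l=\tfrac12P_{x_i^l}v_i+O(\kappa^{2p}).
$$

For a visible token $j\notin S$, we have $C_{ij}=(1+o(1))\kappa^p\gamma(r_{ij})r_{ij}^{-p}$.

In the decoder, the leader of $S$ sees no other member of $S$, and its row sum is $1+o(1)$. Its increment is thus $\kappa^p(V_S+o(1))/(2\omega)$.

In the encoder, distances within $S$ are $O(\kappa^p)=o(\kappa)$. The row sums are $m_S+o(1)$, and $A_{ij}=1/m_S+o(1)$ for $i,j\in S$. For these pairs, $P_{x_i^l}(x_j^l-x_i^l)=x_j^l-x_i^l+O(\kappa^{2p})$. The internal terms therefore cancel up to $o(\kappa^p)$ when we average over $i\in S$. The mean of $S$ has increment $\kappa^p(V_S+o(1))/(2\omega)$.

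Summing the increments shows that $y$ satisfies $\dot y_a=V_a(y)$ on a right neighborhood of every depth. Hence it does so between mergers. ∎

In particular, the collision configuration $Y_\tau$ exists as a limit whenever $\tau<\infty$.

### Exact solution

Let $\sigma_{ab}$ be the law on $(\mathbb S^d)^N$ under which $y_a=y_b$ and the $N-1$ free positions are independent and uniform.

*Proof of Theorem 2.* Fix a partition into $N\ge2$ clusters and draw their positions from $\sigma^N$. By (4), $\operatorname{div}V$ is the constant $\lambda=\sum_{a<b}K_{ab}$. Lemma 2 gives, for integrable $\phi$,

$$
\mathbb E[\phi(Y_t);\tau>t]=e^{-\lambda t}\int\phi\,d\sigma^N .
\tag{12}
$$

So $\tau$ is exponential with rate $\lambda$. Conditionally on $\tau>t$, the positions at depth $t$ are independent and uniform.

Now let $\phi$ be smooth on $(\mathbb S^d)^N$. The field $V$ is integrable by Lemma 1. We may therefore integrate along trajectories and apply (12) and then (8):

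$$
\begin{aligned}
\mathbb E\phi(Y_{t\wedge\tau})-\int\phi\,d\sigma^N
&=\int_0^te^{-\lambda s}ds\int V\cdot\nabla\phi\,d\sigma^N\\
&=\frac{1-e^{-\lambda t}}\lambda\Big(\sum_{a<b}K_{ab}\int\phi\,d\sigma_{ab}-\lambda\int\phi\,d\sigma^N\Big).
\end{aligned}
$$

Subtracting (12) cancels all the terms involving $\sigma^N$ and leaves

$$
\mathbb E[\phi(Y_\tau);\tau\le t]=(1-e^{-\lambda t})\sum_{a<b}\frac{K_{ab}}\lambda\int\phi\,d\sigma_{ab}.
\tag{13}
$$

Under $\sigma_{ab}$, almost surely only $a$ and $b$ coincide. Thus exactly one pair merges. It is $\{a,b\}$ with probability $K_{ab}/\lambda$, independently of $\tau$. Given the pair and $\tau$, the $N-1$ remaining positions are independent and uniform.

The flow therefore restarts under the same hypothesis with one cluster fewer. Induction, using (12) between mergers and (13) at mergers, proves both assertions. ∎

### Moments of the coalescent

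*Proof of Theorem 3.* Let $\mathcal G$ be the generator of the chain with kernel (5), and write $\bar t=t+1/n$. Since $K\ge2$, the total merger rate is at least $N(N-1)$. The expected collapse depth is therefore at most $\sum_{N=2}^n1/(N(N-1))<1$.

**Number of clusters.** The rate bound gives $\mathcal G(N-1)^3\le-(N-1)^4$. By Jensen's inequality, $z=\mathbb E(N-1)^3$ satisfies $\dot z\le-z^{4/3}$. Hence

$$
(\mathbb EN(t)^3)^{1/3}\le1+3/\bar t\le5/\bar t\qquad(t\le1).
\tag{14}
$$

**Cluster sizes.** Put $u_a=m_a/n$, $\mu_k=\sum_au_a^k$ and $\Psi=\mu_3\mu_2^{-3/2}$. The Cauchy–Schwarz inequality and $\|u\|_3\le\|u\|_2$ give

$$
N^{-1/2}\le\mu_2^{1/2}\le\Psi\le1 .
\tag{15}
$$

Merging $a$ and $b$ multiplies $\mu_2$ by $1+v$, where $v=2u_au_b/\mu_2$. It adds $\zeta=3u_au_b(u_a+u_b)$ to $\mu_3$. Since $K_{ab}u_au_b=u_a^2+u_b^2$, summation over pairs gives

$$
\sum Kv=2(N-1),\qquad
\sum Kv^2\le\frac{4\mu_3}{\mu_2^2}\le4\Psi\sqrt N,\qquad
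\sum K\zeta\le3(N-1)\mu_3+3\mu_2 .
\tag{16}
$$

The jump of $\Psi$ is

$$
\zeta\mu_2^{-3/2}(1+v)^{-3/2}-\Psi\big[1-(1+v)^{-3/2}\big].
$$

Use $(1+v)^{-3/2}\le1$ in the first term and $(1+v)^{-3/2}\le1-\frac32v+\frac{15}8v^2$ in the second. The two contributions of size $3(N-1)\Psi$ from (16) cancel, which leaves $\mathcal G\Psi\le\frac{21}2\sqrt N$.

The jump is a difference of two numbers in $[0,3v/\sqrt2]$, so its square is at most $\frac92v^2$. Consequently $\mathcal G\Psi^2\le39\Psi\sqrt N$. By Cauchy–Schwarz and (14),

$$
(\mathbb E\Psi(t)^2)^{1/2}\le n^{-1/2}+20\int_0^t(\mathbb EN(s))^{1/2}ds\le C\,\bar t^{1/2}.
\tag{17}
$$

Together with (14) and (15), this yields

$$
\bar t/5\le1/\mathbb EN\le\mathbb E(1/N)\le\mathbb E\mu_2\le C\bar t ,
$$

which proves the first two estimates.

**The constant $1/2$.** By (16), $\mathcal G\log\mu_2=2(N-1)+O(\Psi\sqrt N)$. The error has bounded expectation by (14) and (17). Jensen's inequality gives $-\log\mathbb EN\le\mathbb E\log\mu_2\le\log\mathbb E\mu_2$, so $\mathbb E\log\mu_2(t)=\log\bar t+O(1)$. Since $\mu_2(0)=1/n$, integration proves the third estimate.

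**Displacement.** Let $d\ge3$ and $q=d/(d-1)\in(1,2)$. At depth $s$, the mean speed of the tokens is

$$
\sum_a\Big|\sum_{b\ne a}u_bf(y_a,y_b)\Big|.
$$

Condition on $\Pi_s$ and $y_a$. By Theorem 2, the vectors $\xi_b=f(y_a,y_b)$ are independent and symmetric. By Lemma 1, $\mathbb P(|\xi_b|>x)\le Cx^{-q}$ for all $x>0$.

Truncate each $u_b\xi_b$ at norm $M=\|u\|_q$. The large parts have total expected norm at most $CM^{1-q}\sum_bu_b^q\le CM$. The small parts are centered, with total variance at most $CM^{2-q}\sum_bu_b^q\le CM^2$. Also $M\le N^{1/q-1/2}\mu_2^{1/2}$. The expected mean speed is therefore at most

$$
C\,\mathbb E\big[N^{3/2-1/d}\mu_2^{1/2}\big]
\le C(\mathbb EN^{3-2/d})^{1/2}(\mathbb E\mu_2)^{1/2}
\le Cs^{-1+1/d}.
$$

Integrating over $[0,t]$ gives (7). ∎

### Coarsening of the decoder

*Proof of Theorem 4.* The first $i-1$ tokens evolve without reference to the later ones. Let $\tau_i$ be the first depth at which token $i$ meets one of them, with $\tau_1=\infty$. Then $N(t)=\sum_i\mathbf 1_{\tau_i>t}$, and $\dot y_i=\sum_{j<i}f(y_i,y_j)$ before $\tau_i$. Write $r_{ij}=|y_i-y_j|$ and

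$$
\Lambda_i(s)=\omega\int_0^s\sum_{j<i}r_{ij}^{-p}\,ds' .
$$

Condition on the earlier tokens. On $\{\tau_i>s\}$, the map $x_i\mapsto y_i(s)$ is injective, and by (4) its Jacobian is at least $e^{\alpha\Lambda_i(s)}$. Hence, for any $\phi\ge0$ determined by the earlier tokens,

$$
\mathbb E\big[e^{\alpha\Lambda_i(s)}\phi(y_i(s))\mathbf 1_{\tau_i>s}\,\big|\,x_1,\dots,x_{i-1}\big]\le B\int\phi\,d\sigma .
\tag{18}
$$

**Upper bound.** Put $M=\lceil t^{-2}\rceil$ and $L=\alpha^{-1}\log M$. Divide the leaders at depth $t$ into three sets.

First consider those with $i>M$. All distances are at most $2$, so $\Lambda_i(t)\ge c(i-1)t$. By (18), their expected number is at most $B\sum_{i>M}e^{-c(i-1)t}\le C$.

Next consider those with $i\le M$ and $\Lambda_i(t)>L$. Their expected number is at most $BMe^{-\alpha L}=B$.

Let $S$ be the set of remaining leaders. They occupied distinct positions throughout $[0,t]$. If $|S|\ge2$, then (9) gives

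$$
|S|L\ge\sum_{i\in S}\Lambda_i(t)\ge ct|S|^{1+p/d}.
$$

So $|S|\le\max\{1,(CL/t)^{d/p}\}$. This proves the upper bound, using only $\alpha>0$.

**Path length of a leader.** Now let $\alpha>1$, $\ell=t^{1/p}$ and $i\le\ell^{-d}$. Before $\tau_i$ we have $|\dot y_i|\le\omega\sum_{j<i}r_{ij}^{1-p}=a_i+b_i$, where $a_i$ collects the terms with $r_{ij}\le\ell e^{-\Lambda_i}$. Then

$$
\int_0^{t\wedge\tau_i}a_i\,ds\le\ell\int_0^{t\wedge\tau_i}e^{-\Lambda_i}\dot\Lambda_i\,ds\le\ell .
\tag{19}
$$

Every remaining term satisfies $1\le e^{\alpha\Lambda_i}\min\{1,(r_{ij}/\ell)^\alpha\}$. So (18) gives

$$
\mathbb E\int_0^{t\wedge\tau_i}b_i\,ds
\le Cit\int_0^\infty r^{d-p}\min\{1,(r/\ell)^\alpha\}\,dr
\le Cit\ell^{1-\alpha}=Ci\ell^{d+1}.
\tag{20}
$$

The integral converges because $\alpha>1$. Thus the path length $F_i=\int_0^{t\wedge\tau_i}|\dot y_i|\,ds$ has $\mathbb EF_i\le C\ell$.

**Lower bound.** Let $\rho(s)=\min_{j<i}r_{ij}(s)$, which is also the distance from token $i$ to the nearest earlier leader. Assumption A gives $\mathbb P(\rho(0)\le3\ell)\le Ci\ell^d$.

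If $\rho(0)>3\ell$ and $\tau_i\le t$, then $\min(\rho,3\ell)$ falls from $3\ell$ to $0$. By (19), this forces

$$
\int_0^{t\wedge\tau_i}\Big(b_i+\sum_{j<i}|\dot y_j|\,\mathbf 1_{s<\tau_j}\mathbf 1_{r_{ij}\le3\ell}\Big)ds\ge2\ell .
$$

By (18) and (20), the left side has expectation at most

$$
Ci\ell^{d+1}+C\ell^d\sum_{j<i}\mathbb EF_j\le Ci\ell^{d+1}.
$$

Markov's inequality gives $\mathbb P(\tau_i\le t)\le Ci\ell^d$. Every token with $i\le c\ell^{-d}$ is therefore still a leader with probability at least $1/2$. Since also $N(t)\ge1$, the lower bound follows. ∎

### Coarsening of the encoder

Throughout this subsection $0<\alpha<2\le d$. We replace the identity (13) by an inequality that can be iterated.

Fix $N\ge2$ clusters of total size at most $n$, and write $r_{ab}=|y_a-y_b|$. Let $\delta$ be the smallest of these distances, with $\delta=1$ for a single cluster. By (4),

$$
J:=\operatorname{div}V\ge\alpha\omega\sum_{a<b}K_{ab}r_{ab}^{-p}.
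$$

By (9), there is a constant $\beta>0$ such that $J\ge2h$, where $h=\beta N^{1+p/d}$. In particular, Lemma 2 shows that $\tau<\infty$ almost everywhere.

**Lemma 3.** *For every Borel function $\phi\ge0$,*

$$
\int\delta^{-\alpha}e^{h\tau}\phi(Y_\tau)\,d\sigma^N\le Cn^6\sum_{a<b}\int\phi\,\delta_*^{-\alpha}\,d\sigma_{ab},
\tag{21}
$$

*where $\delta_*$ is the value of $\delta$ for the $N-1$ clusters left after the merger.*

*Proof.* **Step 1: an occupation density.** By Lemma 2 and a change of variables, for $\psi\ge0$,

$$
\int\delta^{-\alpha}\int_0^\tau e^{hs}\psi(Y_s)\,ds\,d\sigma^N=\int\psi g\,d\sigma^N,
\tag{22}
$$

where

$$
g(y)=\int_0^\infty\delta(Y_{-s}y)^{-\alpha}\exp\Big(-\int_0^s(J-h)(Y_{-u}y)\,du\Big)ds .
$$

Since $\delta^{-\alpha}\le CJ\le2C(J-h)$, we have $g\le C$.

**Step 2: decay near collisions.** Let $\{a,b\}$ be a closest pair in $y$. Let $D$ be the minimum of $1$ and all other pair distances. We claim that

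$$
g(y)\le Cn^2(\delta/D)^\alpha .
\tag{23}
$$

Put $r_1=c_1D/n$, with $c_1$ a small constant. If $\delta\ge r_1$, the claim follows from $g\le C$.

Otherwise, run the backward flow until $r=r_{ab}$ reaches $r_1$ or another distance falls to $D/2$. During this period, pairs other than $\{a,b\}$ contribute at most $CnD^{1-p}$ to any velocity. In backward time, therefore,

$$
\dot r=\omega K_{ab}r^{1-p}(1+\varepsilon),\qquad
|\varepsilon|\le\frac{r^2}4+Cn\Big(\frac rD\Big)^{p-1}\le\frac r{2r_1}.
$$

The period lasts at most $Cr_1^p$. Each cluster moves by at most $2r_1+CnD^{1-p}r_1^p<D/4$, so the period ends with $r=r_1$.

Since $1+p/d\le p$, the product of $h$ and the duration is bounded. When the pair has separated to distance $r$,

$$
\int(J-h)\,du\ge\alpha\int_\delta^r\frac{dr'}{r'(1+\varepsilon)}-C\ge\alpha\log\frac r\delta-C .
$$

This period contributes at most $C\delta^\alpha\int_0^{r_1}r^{p-1-2\alpha}dr\le C\delta^\alpha$ to $g(y)$, because $p-2\alpha=d-\alpha>0$. The rest of the trajectory contributes at most $C(\delta/r_1)^\alpha\sup g$. This proves (23).

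**Step 3: flux into the collision set.** We have $|V|\le Cn^2\delta^{1-p}$. By (23), on $\{\delta<\eta\}$,

$$
g|V|\le Cn^4\sum_{a<b}r_{ab}^{1-d}\mathbf 1_{r_{ab}<\eta}W_{ab},\qquad
W_{ab}=1+\sum_{\{a',b'\}\ne\{a,b\}}r_{a'b'}^{-\alpha}.
\tag{24}
$$

Take a smooth $\phi\ge0$. The Lipschitz function $\psi=\phi\,(1-\delta/\eta)_+$ equals $\phi$ at collisions. Integrate the derivative of $e^{hs}\psi(Y_s)$ over $[0,\tau)$ and use (22). This bounds the left side of (21) by

$$
\int_{\delta<\eta}\Big(\phi\,\delta^{-\alpha}+hg\phi+g|V||\nabla\phi|+\frac C\eta\,g|V|\phi\Big)d\sigma^N .
$$

As $\eta\to0$, the first three terms vanish by integrability.

For the last term, use (24). Every singular term of $W_{ab}$ involves a position other than $y_a$ and $y_b$. Since $\alpha<d$, integrating $\phi W_{ab}$ over those positions gives a continuous function of $(y_a,y_b)$. Moreover,

$$
\eta^{-1}r_{ab}^{1-d}\mathbf 1_{r_{ab}<\eta}\,d\sigma(y_a)\,d\sigma(y_b)
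$$

converges weakly to $\omega^{-1}$ times the uniform law on the diagonal. The last term therefore has upper limit at most $Cn^4\sum_{a<b}\int\phi W_{ab}\,d\sigma_{ab}$.

On the diagonal, $W_{ab}\le Cn^2\delta_*^{-\alpha}$. This proves (21) for smooth $\phi$. Both sides define finite measures, so the inequality extends to Borel $\phi$. ∎

*Proof of Theorem 5.* Put

$$
H=\beta\int_0^\infty N(s)^{1+p/d}\,\mathbf 1_{N(s)\ge2}\,ds .
$$

Let $I_N$ be the largest value of $\int\delta^{-\alpha}e^H\,d\sigma^N$ over all choices of $N$ cluster sizes with sum at most $n$. Lemma 3 shows that almost every first collision involves exactly one pair. Apply it with $\phi$ equal to $e^H$ for the flow started after that collision. This gives $I_N\le Cn^8I_{N-1}$. Since $I_1=1$, we obtain $I_N\le(Cn^8)^N$.

Also $\delta^{-\alpha}\ge1/4$. So if $N$ initial positions have joint density at most $R^N$, Markov's inequality gives

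$$
\mathbb P\big(H>N\log(CRn^8)+u\big)\le e^{-u}.
\tag{25}
$$

For (a), take $N=u=n$ and $R=B$. The cluster count does not increase, so $H\ge\beta tN(t)^{1+p/d}$ whenever $N(t)\ge2$. The claim follows from $1+p/d=(2d+\alpha)/d$.

For (b), let $N_k=N(t_k)$. Conditionally on the past, the perturbed positions at depth $t_k$ have joint density at most $(Cn^{Ad})^{N_k}$. Apply (25) with $u=2\log n$, for each of the $O(\log n)$ indices with $t_k\le n$. For large $n$, with probability at least $1-1/n$, all these indices satisfy

$$
t_k\,N_{k+1}^{1+p/d}\,\mathbf 1_{N_{k+1}\ge2}\le C_1N_k\log n .
\tag{26}
$$

Take $C_1\ge1$ and put $z_k=(4C_1\log n/t_k)^{d/p}$. We show by induction that $N_k\le\max\{1,z_k\}$. First, $N_0\le n\le z_0$. If $N_{k+1}\ge2$, the induction hypothesis gives $N_k\le z_k\le2z_{k+1}$. Then (26) yields

$$
N_{k+1}^{1+p/d}\le\frac{4C_1\log n}{t_{k+1}}\,z_{k+1}=z_{k+1}^{1+p/d}.
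$$

For large $n$, the last of these bounds is below $2$, so a single cluster remains from then on. Monotonicity of $N$ extends the estimate to depths between the $t_k$. For $t<t_0$ it follows from $N(t)\le n$. ∎

## References

1. A. Vaswani et al. Attention is all you need. *NeurIPS* (2017).
2. M. E. Sander, P. Ablin, M. Blondel and G. Peyré. Sinkformers: Transformers with doubly stochastic attention. *AISTATS* (2022).
3. B. Geshkovski, C. Letrouit, Y. Polyanskiy and P. Rigollet. A mathematical perspective on Transformers. *Bull. Amer. Math. Soc.* **62** (2025).
4. B. Geshkovski, H. Koubbi, Y. Polyanskiy and P. Rigollet. Dynamic metastability in the self-attention model. arXiv:2410.06833 (2024).
5. G. Bruno, F. Pasqualotto and A. Agazzi. A multiscale analysis of mean-field transformers in the moderate interaction regime. *NeurIPS* (2025); arXiv:2509.25040.
6. C. K. Qu, A. Ly and P. Gong. Fractional neural attention for efficient multiscale sequence processing. arXiv:2511.10208 (2025).
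7. D. J. Aldous. Deterministic and stochastic models for coalescence (aggregation and coagulation): a review of the mean-field theory for probabilists. *Bernoulli* **5** (1999).
8. N. Karagodin, Y. Polyanskiy and P. Rigollet. Clustering in causal attention masking. *NeurIPS* (2024).
9. A. Agazzi, G. Bruno, F. Pasqualotto and P. Rigollet. Quantitative diffusive limits for singular nonlocal transport. arXiv:2609.11837 (2026).
10. F. Nazarov, M. Sodin and A. Volberg. Transportation to random zeroes by the gradient flow. *Geom. Funct. Anal.* **17** (2007).
11. S. Chatterjee, R. Peled, Y. Peres and D. Romik. Gravitational allocation to Poisson points. *Ann. of Math.* **172** (2010).
12. N. Holden, Y. Peres and A. Zhai. Gravitational allocation on the sphere. *Proc. Natl. Acad. Sci. USA* **115** (2018).
13. C. Giraud. Gravitational clustering and additive coalescence. *Stochastic Process. Appl.* **115** (2005).
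14. R. V. Kohn and F. Otto. Upper bounds on coarsening rates. *Comm. Math. Phys.* **229** (2002).
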